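# Minimax Regret of Learning Long Classifier Chains with Monotone Fusion Rules

Claude

*Autonomous unpublished manuscript*

***Abstract*—In a classifier chain, each of $M$ classifiers selects one of $K$ classification functions, a fusion rule combines their outputs, and only the correctness of the final decision is observed. Existing regret bounds for this problem either grow exponentially in $M$ or depend on reward gaps that can be arbitrarily small. We study chains with independent unbiased binary concepts, independent symmetric errors of rate at most $1/2$, equal costs and an arbitrary monotone fusion rule. For all $K\ge2$, all horizons $n\ge K$ and all $M\ge C\ln^2(en/K)$, where $C$ is a universal constant, we prove that the minimax regret is, up to universal factors,**

$$\min\left\{n,\ \frac{MK^{1/4}n^{3/4}}{\ln(en/K)}\right\}.$$

**The upper bound holds for every $M$ and is attained by classifiers that learn independently and do not know the rule. The lower bound holds for a centralized learner that knows the rule. In particular, no algorithm has regret $\mathrm{poly}(M,K)\sqrt n$ uniformly over monotone rules.**

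## I. Introduction

Stream mining systems often detect a complex event by detecting several simple concepts and fusing the answers. Xu, Tekin and van der Schaar [1] asked how such a system can learn which classification function to use for each concept when it observes only an end-to-end reward. Their global algorithm explores all $K^M$ chains. Their local algorithm assumes that a better component always yields a better chain. For rewards of unit range, the leading term of its regret bound has order

$$\frac{MK\Delta^{max}}{(\Delta^{min})^2}\ln n. \tag{1}$$

Here $\Delta^{min}$ and $\Delta^{max}$ are the smallest and largest gains from replacing one suboptimal function by the optimal one, over all choices of the other classifiers.

These gaps depend on the fusion rule, which the analysis in [1] does not examine. A concept matters only when it is decisive for the rule. If this happens with probability $h$, a good classifier for the concept is worth about $h$ in an otherwise accurate chain. In an inaccurate chain, the concept must be decisive for both the true and the estimated concepts, and the same classifier may be worth only $h^2$. A learner could therefore pay $h$ per period while trying to detect a signal of size $h^2$. On the other hand, each classifier that it configures correctly strengthens the signal for the others. It is not clear in advance which effect prevails.

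We settle this for monotone rules, a class that includes AND, OR, voting with nonnegative weights and all their compositions. Under the independence and equal-cost assumptions of Section III, we prove the following.

- Independent bandit learners achieve regret $O(MK^{1/4}n^{3/4}/\ln(en/K))$ for every monotone rule and every $n\ge K$.
- If $M\ge C\ln^2(en/K)$, there is a monotone rule on which every algorithm suffers regret of this order, or linear regret if that is smaller. Under this rule, configuring three quarters of the chain correctly strengthens the remaining signals by at most a constant factor.

For chains of this length, communication, central control and knowledge of the rule thus improve the worst-case regret by at most a constant factor. With a small tie-breaking cost, the same example also attains (1) within two logarithmic factors at a suitable horizon.

## II. Related Works

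The closest work after [1] is the factored bandit model of Zimmert and Seldin [2], which generalizes rank-1 bandits [3]. As in [1], the best action of each factor does not depend on the other factors. Their regret bound is a sum of terms $(\ln n)/\Delta$ over individual gaps, multiplied by a nonlinearity parameter $\kappa$. Their lower bound uses additive rewards, for which $\kappa=1$. Unimodal bandit algorithms [4] also exploit local improvements, with guarantees for a fixed instance as $n\to\infty$. Li, Lai and Wang [5] analyze independent gradient learners with a common reward, through a gradient-dominance constant that depends on the reward table. Over monotone rules, the gaps can vanish and $\kappa$ is unbounded, so these results do not determine the worst-case regret. Table I summarizes the comparison.

Nonlinear rewards are known to be costly in other models. A nonlinear link raises the dependence on the number of arms in adversarial combinatorial bandits [6] and causes a burn-in period in ridge bandits [7]. An unknown link forces regret $n^{2/3}$ in single-index bandits [8]. In our lower bound, the reward is a known increasing function of the accuracies. To our knowledge, no lower bound with exponent above $1/2$ was known for classifier chains of polylogarithmic length with monotone rules.

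| | Upper bound | Free of gaps | Polynomial in $M$ |
|---|---|---|---|
| Local learning [1] | (1) | No | Yes |
| Factored bandits [2] | $\kappa\sum(\ln n)/\Delta$ | No | Yes, given $\kappa$ |
| One arm per chain [9] | $\sqrt{K^Mn}$ | Yes | No |
| This paper (model of Section III) | $MK^{1/4}n^{3/4}/\ln(en/K)$ | Yes | Yes |

TABLE I. LEADING TERMS OF REGRET BOUNDS.

Several of our tools are borrowed. Running one bandit algorithm per factor is known as sparring (see [2]). Passing from individual regret to joint performance through a pointwise inequality is standard in price-of-anarchy analysis [10]. Our inequality extends the monotone Boolean case of Talagrand's influence inequality [11], and its proof adapts the usual hypercontractive interpolation [12]. The hard rule is a regular variant of Talagrand's random DNF formula [13], whose noise sensitivity was studied in [14]. A version of logarithmic width appears in [15].

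## III. System Model

### A. Classifiers and fusion rule

We use the following case of the model in [1]. In each period $t$, a fresh concept vector $y$ is drawn uniformly from $\{0,1\}^M$. The true label is $\sigma(y)$, where the fusion rule $\sigma:\{0,1\}^M\to\{0,1\}$ is *monotone*, that is, nondecreasing in each coordinate.

Classifier $m$ selects a function $a_m(t)\in[K]$, where $K\ge2$, before the instance arrives. Function $k$ has an unknown accuracy $\pi_{m,k}\in[1/2,1]$. Its output $\tilde y_m$ is $y_m$ with probability $\pi_{m,k}$ and $1-y_m$ otherwise. The errors are independent of each other and of the concepts. All functions have the same cost, which we normalize to zero. The only feedback is

$$r(t)=\mathbf 1\{\sigma(y)=\sigma(\tilde y)\}.$$

### B. Expected reward

Let $\rho_{m,k}=2\pi_{m,k}-1$. Equivalently, a function copies its concept with probability $\rho_{m,k}$ and otherwise outputs a fresh fair bit. For $x\in[0,1]^M$, let each coordinate $m$ be copied independently with probability $x_m$, and let $A$ be the random set of copied coordinates. For $g:\{0,1\}^M\to\{0,1\}$, define the noise stability

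$$S_g(x)=\mathbb E[g(y)g(\tilde y)]=\mathbb E\big[\,\mathbb E[g(y)\mid A,y_A]^2\,\big]. \tag{2}$$

The function $S_g$ is multilinear, and it is nondecreasing in each coordinate by Jensen's inequality. It ranges from $S_g(\mathbf 0)=(\mathbb Eg)^2$ to $S_g(\mathbf 1)=\mathbb Eg$.

For monotone $g$, let $g_m=g|_{y_m=1}-g|_{y_m=0}$. This $\{0,1\}$-valued function indicates that concept $m$ is decisive. We can write $g=\bar g+(y_m-\frac12)g_m$, where $\bar g$ and $g_m$ do not depend on $y_m$. Since $y_m$ and $\tilde y_m$ have mean $1/2$ and covariance $x_m/4$,

$$\frac{\partial S_g}{\partial x_m}(x)=\frac14S_{g_m}(x). \tag{3}$$

A chain $\mathbf a$ has expected reward $\mu(\mathbf a)=G(\rho_{1,a_1},\dots,\rho_{M,a_M})$, where

$$G(x)=1-2\,\mathbb E\sigma+2S_\sigma(x). \tag{4}$$

The reward is thus nondecreasing in each accuracy, as in Assumption 1 of [1]. An optimal chain $\mathbf a^*$ uses a most accurate function at every classifier.

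### C. The regret of learning

The regret is $R(n)=n\mu(\mathbf a^*)-\mathbb E\sum_{t=1}^nr(t)$. We study

$$R^*(M,K,n)=\max_{\sigma\text{ monotone}}\ \inf_{\text{algorithms}}\ \sup_{\pi}\ R(n).$$

The algorithm may be centralized and randomized, and it may depend on $\sigma$ and $n$.

## IV. Regret Bounds

We first analyze a distributed algorithm and then show that it is optimal for long chains.

### A. Independent learning algorithm

Each classifier runs its own copy of Tsallis-INF [9] on its $K$ functions, with private randomness and with $1-r(t)$ as the loss of the selected function. It stores $O(K)$ numbers and sends no messages. It does not need to know $\sigma$, $M$, $n$ or any gap.

**Theorem 1.** *In the model of Section III, for every $M$, every monotone rule and every $n\ge K$, independent learning satisfies*

$$R(n)\le45\,\frac{MK^{1/4}n^{3/4}}{\ln(en/K)}.$$

*Proof:* See Appendix A. ■

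The bandit algorithm ensures that no single classifier could gain more than about $\varepsilon=\sqrt{K/n}$ per period by switching to its best function. The proof shows that all classifiers together could then gain only $O(M\sqrt\varepsilon/\ln(1/\varepsilon))$.

### B. Lower bound for all algorithms

**Theorem 2.** *There are universal constants $c,C>0$ with the following property. Let $n\ge K\ge2$ and $M\ge C\ln^2(en/K)$. There is a monotone rule $\sigma$, depending on $(M,K,n)$, such that every algorithm has*

$$R(n)\ge c\min\left\{n,\ \frac{MK^{1/4}n^{3/4}}{\ln(en/K)}\right\} \tag{5}$$

*on some instance of the model of Section III with rule $\sigma$ and all accuracies in $\{1/2,1\}$.*

*Proof:* See Appendix B. ■

Since $R(n)\le n$, Theorems 1 and 2 determine $R^*(M,K,n)$ up to universal factors in this range. Taking $K=2$ and $M$ of order $\ln^2n$ rules out any bound $\mathrm{poly}(M,K)\,n^\alpha$ with $\alpha<3/4$ that is uniform over monotone rules.

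Some condition on $M$ is necessary in Theorem 2, because treating each chain as an arm gives regret $O(\sqrt{K^Mn})$. Some condition on the rule is necessary in Theorem 1. For example, let $\sigma$ be parity, and give each classifier one perfect function and $K-1$ coin flips. Every chain but one then returns a fair coin as its reward, so the regret is linear until $n$ is of order $K^M$.

### C. Consequence for the local learning bound

The definition of $\Delta^{min}$ in [1] requires a unique best function at each classifier. We can arrange this in our example by adding a small known cost.

**Corollary 1.** *There is a universal $c'>0$ such that, for every $K\ge2$, there are families of classifier chain instances with the following properties. The instances in a family share a monotone rule, known costs and the values $\Delta^{min}>0$ and $\Delta^{max}$, and they satisfy Assumption 1 of [1]. At a horizon $n$ of order $K/(\Delta^{min})^2$, every algorithm has*

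$$R(n)\ge c'\,\frac{MK\Delta^{max}}{(\Delta^{min})^2\ln(1/\Delta^{min})}$$

*on some member of the family. The value $\Delta^{min}$ can be taken arbitrarily small, with $M$ growing accordingly.*

*Proof:* See Appendix B. ■

At this horizon, (1) can be improved by a factor of at most $O(\ln n\cdot\ln(1/\Delta^{min}))$. This is a finite-time statement and does not concern the limit of $R(n)/\ln n$ on a fixed instance.

## V. Conclusion

We determined the minimax regret of learning classifier chains with monotone fusion rules, for independent unbiased concepts, independent symmetric errors, equal costs and $M\ge C\ln^2(en/K)$. The fusion rule alone raises the exponent of the horizon from $1/2$ to $3/4$, and independent learners attain the optimal rate, including its logarithmic factor. The lower bound carries over to any larger model. The exact rate remains open for shorter chains, for correlated concepts and for unequal unknown costs.

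## Appendix A: Proof of Theorem 1

We use two published results.

**(F1)** *Small-set expansion* [16, Sec. 9.5]. For $u:\{0,1\}^N\to\{0,1\}$ and $s\in[0,1]$, we have $S_u(s,\dots,s)\le(\mathbb Eu)^{2/(1+s)}$.

**(F2)** *Tsallis-INF* [9, Thm. 1]. Consider a $K$-armed bandit with losses in $[0,1]$, chosen by an adversary that may randomize and react to past actions. For every $n$ and every fixed arm, the expected total loss of Tsallis-INF exceeds that of the arm by at most $4\sqrt{Kn}+1\le5\sqrt{Kn}$.

For $\varepsilon\ge0$, define

$$\varphi(\varepsilon)=\int_0^1\varepsilon^{1/(1+s)}\,ds=\int_{1/2}^1\varepsilon^u\,\frac{du}{u^2}.$$

This function is increasing and concave, and $\varphi(5\varepsilon)\le5\varphi(\varepsilon)$. For $0<\varepsilon\le1$,

$$\varphi(\varepsilon)\le\sqrt\varepsilon\,\min\{1,\ 4/\ln(1/\varepsilon)\}. \tag{6}$$

**Lemma 1.** *Let $\sigma$ be monotone, and let $x,x^*\in[0,1]^M$ with $x\le x^*$ coordinatewise. Put $\varepsilon_m=G(x_m^*,x_{-m})-G(x)$. Then*

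$$G(x^*)-G(x)\le\sum_{m=1}^M\varphi(\varepsilon_m).$$

*Proof:* We first show that, for every $\{0,1\}$-valued $g$ and every $s\in[0,1]$,

$$S_g\big(x+s(\mathbf 1-x)\big)\le S_g(x)^{1/(1+s)}. \tag{7}$$

Generate the copied set on the left in two stages. First draw $A$ according to $x$, and then copy each remaining coordinate with probability $s$. Condition on $A$ and $y_A$, and apply (F1) to the restriction of $g$ to the remaining coordinates. This bounds the left side of (7) by

$$\mathbb E\big[\,\mathbb E[g\mid A,y_A]^{2/(1+s)}\,\big].$$

Jensen's inequality and (2) give (7).

Now let $v=x^*-x$, so that $\mathbf 0\le v\le\mathbf 1-x$. By (3), (4) and multilinearity, $\varepsilon_m=\frac{v_m}2S_{\sigma_m}(x)$. Since $S_{\sigma_m}$ is nondecreasing, (7) yields

$$G(x^*)-G(x)=\sum_m\int_0^1\frac{v_m}2S_{\sigma_m}(x+sv)\,ds\le\sum_m\int_0^1\frac{v_m}2S_{\sigma_m}(x)^{1/(1+s)}\,ds.$$

As $v_m/2\le1$, the last integrand is at most $\varepsilon_m^{1/(1+s)}$. ■

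*Proof of Theorem 1:* Given the joint history before period $t$, the classifiers choose independently. Let $x_m(t)$ be the conditional mean of $\rho_{m,a_m(t)}$, and let $x_m^*=\rho_{m,a_m^*}\ge x_m(t)$. By multilinearity, the conditional mean reward is $G(x(t))$. If classifier $m$ alone were switched to $a_m^*$ in this period, it would be $G(x_m^*,x_{-m}(t))$. Denote the difference by $\varepsilon_m(t)\ge0$.

Classifier $m$ faces an adversary of the kind allowed in (F2). The loss of function $k$ is one minus the reward it would earn with the other classifiers' actual choices. Given the past, this loss vector is independent of $a_m(t)$. Hence

$$\mathbb E\sum_{t=1}^n\varepsilon_m(t)\le5\sqrt{Kn}.$$

By Lemma 1, Jensen's inequality and (6),

$$R(n)\le\sum_m\mathbb E\sum_t\varphi(\varepsilon_m(t))\le Mn\,\varphi\big(5\sqrt{K/n}\big)\le5MK^{1/4}n^{3/4}\min\left\{1,\frac8{\ln(n/K)}\right\}.$$

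The minimum is at most $9/\ln(en/K)$. ■

*Remark.* The proof also allows the accuracies to follow any fixed schedule over time, provided each classifier has one function that is most accurate throughout. One only replaces $x^*$ by $x^*(t)$.

## Appendix B: Proofs of Theorem 2 and Corollary 1

Throughout, $w\ge w_0$ is an integer, where $w_0$ is a sufficiently large universal constant. Put

$$d=\lceil4(7/4)^w\rceil,\qquad h=d\,2^{-w},\qquad\text{so that}\quad4(7/8)^w\le h\le5(7/8)^w.$$

We take $w_0\ge25$ large enough that $wh\le1/72$. Let $q$ be any integer with $w\le q\le1/(4h)$, and put

$$V=[w]\times\mathbb Z_q,\qquad B=|V|=wq,\qquad p=qh\le1/4.$$

Then $w^2\le B\le w(8/7)^w$. The set $V$ indexes $B$ of the classifiers, and we call $\{i\}\times\mathbb Z_q$ its $i$th row. A set $A\subseteq V$ is *small* if $|A|\le3B/4$.

**Lemma 2.** *There is an indexed family $\mathcal T$ of $dq$ subsets of $V$, each of size $w$, such that every $m\in V$ lies in exactly $d$ of them and the following hold.*

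*(a) For every $T\in\mathcal T$ and $m\in T$,*
$$\sum_{T'\ni m,\ T'\ne T}2^{|T\cap T'|}\le6d.$$

*(b) For every small $A$ and $m\notin A$,*
$$\sum_{T\ni m}2^{|T\cap A|}\le d^2/2.$$

*Here $T'\ne T$ means that the indices differ.*

*Proof:* Draw $u^1,\dots,u^d$ independently and uniformly from $\mathbb Z_q^w$. Let $\mathcal T$ consist of the sets $\{(i,u_i^j+s):i\in[w]\}$ for $j\in[d]$ and $s\in\mathbb Z_q$.

Fix $m$, lying in row $i_0$. For each $j$, exactly one shift $s$ gives a set containing $m$. Call that set $T_j$. The sets $T_1,\dots,T_d$ are independent, and each has independent uniform points in the $w-1$ rows other than $i_0$.

(a) Condition on $T_j$. The variables $2^{|T_j\cap T_{j'}|-1}$ for $j'\ne j$ are i.i.d. Their mean is $(1+1/q)^{w-1}\le e$, and their fourth moment is $(1+15/q)^{w-1}\le e^{15}$. Their sum therefore has mean at most $ed$ and fourth central moment $O(d^2)$. By Markov's inequality, it exceeds $3d$ with probability $O(d^{-2})$. A union bound over the $Bd$ pairs $(m,j)$ shows that (a) fails with probability $O(B/d)$.

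(b) Fix a small $A$ with $m\notin A$, and let $\alpha_i$ be its density in row $i$. The variables $W_j=2^{|T_j\cap A|-(w-1)}$ are i.i.d. in $[0,1]$. By the inequality of arithmetic and geometric means,

$$\mathbb EW_j=\prod_{i\ne i_0}\frac{1+\alpha_i}2\le2\prod_{i=1}^w\frac{1+\alpha_i}2\le2(7/8)^w\le h/2.$$

Hoeffding's inequality gives $P(\sum_jW_j>dh)\le e^{-dh^2/2}$, and $dh^2=2^wh^3\ge64(4/3)^w$. The event $\sum_jW_j\le dh$ is exactly the inequality in (b). Hence (b) fails with probability at most $B2^B\exp(-32(4/3)^w)$.

Since $B\le w(8/7)^w$, both failure probabilities tend to zero as $w\to\infty$, uniformly in $q$. ■

Fix such a family, and define the monotone function

$$f(y)=\bigvee_{T\in\mathcal T}\ \bigwedge_{m\in T}y_m .$$

For $A\subseteq V$, write $S(A)$ for the value of $S_f$ at the indicator vector of $A$.

**Lemma 3.** *The function $f$ has the following properties.*

*(i) $2p/3\le\mathbb Ef\le p$, and $h\le\mathbb Ef_m\le2h$ for every $m\in V$.*

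*(ii) If $A$ is small and $m\notin A$, then $S(A\cup\{m\})-S(A)\le4h^2$.*

*(iii) If $A$ is small, then $S(V)-S(A)\ge p/3$.*

*Proof:* (i) Say that $T$ is satisfied if $y_m=1$ for all $m\in T$. Given that $T$ is satisfied, the probability that another set is satisfied is at most

$$\sum_{T'\ne T}2^{|T\cap T'|-w}\le p+6wh\le1/3.$$

Here the sets disjoint from $T$ contribute at most $p$, and Lemma 2(a) bounds the rest. Let $U_T$ be the event that $T$ is the only satisfied set. These events are disjoint, and each has probability at least $\frac232^{-w}$. Together with the union bound, this gives $2p/3\le\mathbb Ef\le p$.

The event $\{y_m=1,\ f_m=1\}$ has probability $\frac12\mathbb Ef_m$. It contains $U_T$ for each of the $d$ sets $T\ni m$, and it implies that one of those sets is satisfied. Hence $2h/3\le\frac12\mathbb Ef_m\le h$.

(ii) We have $f_m(y)\le\sum_{T\ni m}\prod_{i\in T\setminus\{m\}}y_i$. When exactly the coordinates in $A$ are copied, for $T,T'\ni m$,

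$$\mathbb E\Big[\prod_{i\in T\setminus\{m\}}y_i\prod_{i\in T'\setminus\{m\}}\tilde y_i\Big]=4^{-(w-1)}\,2^{|T\cap T'\cap A|}.$$

Therefore, by (3),

$$S(A\cup\{m\})-S(A)\le4^{-w}\sum_{T,T'\ni m}2^{|T\cap T'\cap A|}.$$

The terms with $T=T'$ sum to at most $d^2/2$ by Lemma 2(b). Since $m\notin A$, we have $|T\cap T'\cap A|\le|T\cap T'|-1$, so the other terms sum to at most $3d^2$ by Lemma 2(a). Finally, $4^{-w}d^2=h^2$.

(iii) Adding the elements of $A$ one at a time and using (ii) gives

$$S(A)\le(\mathbb Ef)^2+4Bh^2=(\mathbb Ef)^2+4whp.$$

Since $S(V)=\mathbb Ef$, part (i) yields $S(V)-S(A)\ge\frac{2p}3\cdot\frac34-\frac p{18}\ge\frac p3$. ■

We now define the hard instances. Let $M\ge B+1$. Index the classifiers by $V$, one further index $0$, and possibly other indices that the rule ignores. The rule is

$$\sigma(y)=y_0\vee f(y_V).$$

The concept $y_0$ keeps the reward noisy even when $f$ is rarely true. For $\theta\in[K]^V$, let function $\theta_m$ of classifier $m\in V$ have accuracy $1$. All other functions, including those of classifiers outside $V$, have accuracy $1/2$.

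Let $A(\mathbf a,\theta)=\{m\in V:a_m=\theta_m\}$ be the set of correctly configured classifiers. Since $1-\sigma=(1-y_0)(1-f)$, a chain with correct set $A$ has expected reward

$$\nu(A)=1-(1-\mathbb Ef)+\tfrac12\big(1-2\mathbb Ef+S(A)\big)=\frac{1+S(A)}2\in\Big[\frac12,\frac58\Big]. \tag{8}$$

**Lemma 4.** *If $n\le2^{-18}Kh^{-4}$, then every algorithm has regret at least $np/12$, averaged over uniform $\theta\in[K]^V$.*

*Proof:* By conditioning on its randomness, we may assume that the algorithm is deterministic. Let $H=(\mathbf a(t),r(t))_{t\le n}$ be the history. Let $E$ be the event that $A(\mathbf a(t),\theta)$ is not small for some $t\le n$. Outside $E$, every selected chain has gap at least $p/6$, by Lemma 3(iii) and (8). It therefore suffices to prove $P(E)\le1/2$.

*Step 1: a modified environment.* Define

$$\bar\nu(A)=\max\{\nu(A'):A'\subseteq A,\ A'\text{ small}\}.$$

Since $\nu$ is nondecreasing, $\bar\nu=\nu$ on small sets. Moreover, for every $A\subseteq V$ and $m\in V$,

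$$0\le\bar\nu(A\cup\{m\})-\bar\nu(A)\le2h^2. \tag{9}$$

To see the upper bound, remove $m$ from a maximizer for $A\cup\{m\}$ and apply Lemma 3(ii) and (8).

Replace the rewards by Bernoulli variables with means $\bar\nu(A(\mathbf a,\theta))$. Every pair $(\theta,H)$ outside $E$ keeps its probability, so $P(E)$ is unchanged. We work in this environment from now on.

*Step 2: the history carries little information.* Fix $m\in V$ and $\theta_{-m}$. Let $P_k$ be the law of $H$ when $\theta_m=k$. Let $Q$ be its law when the mean rewards are $\bar\nu(A(\mathbf a,\theta)\setminus\{m\})$, which do not depend on $\theta_m$. Let $N_k$ count the periods with $a_m(t)=k$.

The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, and all means lie in $[1/2,5/8]$. The chain rule and (9) give

$$\mathrm{KL}(Q\,\|\,P_k)\le\tfrac{64}{15}(2h^2)^2\,\mathbb E_QN_k\le18h^4\,\mathbb E_QN_k .$$

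Since $\sum_kN_k=n$, the inequalities of Pinsker and Jensen yield

$$\frac1K\sum_k\mathrm{TV}(P_k,Q)\le3h^2\sqrt{n/K}\le\frac1{128}.$$

Let $\bar P=\frac1K\sum_kP_k$. By convexity and the triangle inequality, $\frac1K\sum_k\mathrm{TV}(P_k,\bar P)\le1/64$.

The likelihood ratio $P_k/\bar P$ lies in $[0,K]$. On this interval,

$$u\ln u\le2(\ln K)(u-1)_+ .$$

Indeed, the left side is nonpositive on $[0,1]$, and on $[1,K]$ it lies below its chord, whose slope is $\frac K{K-1}\ln K$. Hence $\mathrm{KL}(P_k\|\bar P)\le2(\ln K)\mathrm{TV}(P_k,\bar P)$. Averaging over $k$ and $\theta_{-m}$ gives $I(\theta_m;H\mid\theta_{-m})\le(\ln K)/32$. The coordinates of $\theta$ are independent, so

$$I(\theta;H)\le\sum_{m\in V}I(\theta_m;H\mid\theta_{-m})\le\frac{B\ln K}{32}. \tag{10}$$

*Step 3: reaching $E$ requires more information.* Let $P_\otimes$ be the product of the marginal laws of $\theta$ and $H$. Under $P_\otimes$, each $|A(\mathbf a(t),\theta)|$ is binomial with parameters $B$ and $1/K$.

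We have $\mathrm{kl}(3/4,1/K)\ge(\ln K)/6$. For $K=2$ the left side exceeds $0.13$, and for $K\ge3$ it is at least $\frac34\ln K-0.57$. Also, since $B\ge w^2$ and $w\ge25$,

$$n\le Kh^{-4}\le K2^w\le K^{w+1}\le K^{B/24}.$$

The Chernoff bound and a union bound over periods give $P_\otimes(E)\le nK^{-B/6}\le K^{-B/8}$. By data processing,

$$I(\theta;H)\ge\mathrm{kl}\big(P(E),P_\otimes(E)\big)\ge P(E)\,\frac{B\ln K}8-\ln2 .$$

Combining this with (10) gives $P(E)\le1/4+8/B\le1/2$. ■

*Proof of Theorem 2:* Let $L=\ln(en/K)\ge1$ and $\eta=2^{-9/2}(K/n)^{1/4}$. Let $w$ be the least integer $w\ge w_0$ with $5(7/8)^w\le\eta$. Then $w\le C_1L$ for a universal $C_1$. Also $h\le\eta$, which is the hypothesis of Lemma 4.

If $w>w_0$, minimality gives $h\ge0.7\eta$. If $w=w_0$, then $h$ is a positive universal constant. In both cases $h\ge c_1(K/n)^{1/4}$ for a universal $c_1>0$.

Take $C=2C_1^2$, so that $M\ge2w^2$, and put

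$$q=\min\left\{\Big\lfloor\frac{M-1}w\Big\rfloor,\ \Big\lfloor\frac1{4h}\Big\rfloor\right\}.$$

Then $w\le q\le1/(4h)$ and $wq+1\le M$, so the construction applies. Moreover, $q\ge\min\{M/(4w),1/(8h)\}$. By Lemma 4, every algorithm has, for some $\theta$,

$$R(n)\ge\frac{nqh}{12}\ge\frac n{12}\min\left\{\frac{c_1M(K/n)^{1/4}}{4C_1L},\ \frac18\right\}.$$

This proves (5). ■

*Proof of Corollary 1:* Take any admissible $w$ and $q$, and let $M=wq+1$. Charge a known cost $h^2$ for each function of classifier $0$ except the first. This cost reveals nothing about $\theta$ and can only increase the regret, so Lemma 4 still holds.

The gap at classifier $0$ is $h^2$. By (3) and (8), every gap at a classifier $m\in V$ is a value of $\frac18S_{f_m}$. By (2) and Lemma 3(i), such a value lies in $[h^2/8,h/4]$. Thus Assumption 1 of [1] holds, with functions ranked by accuracy minus cost, and

$$h^2/8\le\Delta^{min}\le h^2,\qquad\Delta^{max}\le h/4.$$

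Neither quantity depends on $\theta$. For large $w$ and $n=\lfloor2^{-18}Kh^{-4}\rfloor$, Lemma 4 gives $R(n)=\Omega(MK/(wh^3))$ for some $\theta$. The claim follows because $\Delta^{max}/(\Delta^{min})^2\le16h^{-3}$ and $w=O(\ln(1/\Delta^{min}))$. ■
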